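# The Cost of Finding Overlap: Near-Optimal Data Selection for Weak-to-Strong Generalization under Random Teacher Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong student can learn a hard pattern from a weak teacher through *overlap points*, where the hard pattern appears together with an easy one. Choosing data sources rich in overlap is circular: recognizing overlap requires knowledge of the hard pattern, and that knowledge comes from overlap. We determine the cost of this circularity in the following model. Sources share a known distribution of hard features and differ only in overlap density, teacher errors are independent of the hard features, and weak labels have correlation at most $1/4$ with the hard pattern.

For every compact class of hard patterns and every population of sources, the optimal number of weakly labeled examples is given by one max–min formula in the supervised learning curve of the class. The formula is tight up to logarithmic factors and a constant factor in the target error. It is attained, without knowledge of the population, by alternately training students and using them to rank sources. For classes with a transitive symmetry, we also determine the optimal budget with $R$ rounds of collection, up to further factors polynomial in $R$. For Gaussian halfspaces in dimension $d$ at constant error, the algorithm runs in polynomial time, and some populations require $\Omega(\log d/\log\log d)$ rounds to come within polylogarithmic factors of the optimum.

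## 1 Introduction

Weak-to-strong generalization asks a capable model to surpass the supervisor that labeled its training data (Burns et al., 2023). Shin, Cooper and Sala (2025) traced this ability to a property of the data. Some points carry both an easy pattern, which lets the teacher label them, and a hard pattern, which only the student can represent. These overlap points teach the student the hard pattern. A data budget should therefore go to sources with high overlap density.

Acting on this advice is difficult because overlap is latent. Shin et al. combine an overlap detector with a bandit algorithm, and their regret analysis treats the detected overlap fraction as an unbiased measurement of the true one. Yet a detector must recognize the very pattern we are trying to learn. A learner that knows little can afford to examine only a few sources, and those may be too poor to teach it much. **How large a budget is needed to escape this circle, and how should it be spent?**

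We answer both questions when sources differ only in overlap density and teacher errors are random, under assumptions (A1)–(A3) below. Call the correlation between a source's weak labels and the hard pattern its *strength*. Let $p(\tau)$ be the fraction of sources with strength at least $\tau$. Let $q(n)$ be the fraction of the hard pattern's squared norm that a student can explain from $n$ labels with 10% noise. If the target accuracy requires $N$ such labels, the optimal budget is

$$
\sup_{1\le n<N}\ \inf_{\tau}\ \Bigg[\underbrace{\frac{n}{\tau^2}}_{\text{training}}+\underbrace{\frac{\min\{n,1/q(n)\}}{p(\tau)\tau^2}}_{\text{searching}}\Bigg],
$$

up to logarithmic factors and a constant factor in the target error. The learner has to pass through every intermediate level of competence, and the most expensive level sets the price.

- **A matching algorithm and lower bound.** The formula holds for every compact class and every population of sources. The lower bound covers all adaptive algorithms, including those that know the population and have unlimited computation.
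- **The value of each round.** For classes with a transitive symmetry, the best error with $R$ rounds is described by the $R$-th iterate of a scalar recursion, with additional slack polynomial in $R$.
- **Explicit consequences at constant error.** For Gaussian halfspaces, a power-law population has $R$-round cost proportional to $d^{R/(2R-1)}$, up to logarithms, for $R\le\log d$. Two kinds of sources can also be polynomially more useful together than either is alone. For parities, adaptive selection saves at most logarithmic factors.

## 2 Related Work

We describe the closest lines of work here. Appendix B credits the techniques used in the proofs.

**Weak-to-Strong Generalization.** Lang et al. (2024) bound student error through expansion, and Shin et al. (2025) apply that framework to overlap points. Oh et al. (2025) analyze gradient descent on data with easy, hard and overlapping signals, and Awano and Suzuki (2026) study feature elicitation. These generalization results take the training distribution as given. Li and Cai (2026) study the related choice among supervisors. Our starting point is the source selection problem of Shin et al., with the cost of learning the detector included.

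**Iterated Data Filtering.** Uzunoglu et al. (2026) report compounding gains along a chain of students trained on filtered labels. Nicolicioiu et al. (2026) alternate training with self-filtering, and Young (2025) proves convergence of iterated corpus filtering. We are not aware of an earlier result showing that such a loop is optimal among all ways of acquiring data.

**Sources of Unknown Quality.** Crammer et al. (2005) and Hanneke and Kpotufe (2022) study how to combine samples that have already been collected. Heinecke and Reyzin (2019) select annotators with a bandit algorithm after first obtaining accurately labeled test points. No such points are available here. Bandits with many arms (Carpentier and Valko, 2015; Katz-Samuels and Jamieson, 2020) assume rewards observed at a fixed noise level. In our problem, that noise level depends on what has been learned so far.

## 3 A Model of Searching for Overlap

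We first formalize latent overlap and then describe the selection mechanism.

### 3.1 Latent Overlap

**Setup.** Let $x\sim\mathcal D$ denote the hard features of a point. The hard pattern is an unknown function $h$ in a class $\mathcal H$ of $\{\pm1\}$-valued functions. In source $k$, a point is an overlap point with probability $\rho_k$, independently of $x$. Its true label $y$ and weak label $\hat y$ depend on its type.

- **Overlap:** $y=h(x)$, and the teacher errs independently with probability $\varepsilon_1<1/2$.
- **Hard only:** $y=h(x)$, and $\hat y$ is an independent fair coin.
- **Easy only:** $y$ is a fair coin independent of $x$, and the teacher errs independently with probability $\varepsilon_1$.

Thus $\mathbb E[\hat y\mid x]=\theta_kh(x)$, where $\theta_k=(1-2\varepsilon_1)\rho_k$ is the *strength* of the source. Write $P_{h,\theta}$ for the law of $(x,\hat y)$ with $x\sim\mathcal D$ and $\mathbb E[\hat y\mid x]=\theta h(x)$.

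The three types are those of Shin et al. Here the hard features have the same marginal for all types, so inspecting them alone does not reveal overlap. The goal is a small error on hard-only points, $\operatorname{err}(f)=\mathbb P_{\mathcal D}(f\ne h)$. The teacher's error on these points is $1/2$.

> **Main assumptions**
>
> **(A1)** A request to source $k$ returns a fresh sample from $P_{h,\theta_k}$ and nothing else. In particular, easy features enter only through $\hat y$.
>
> **(A2)** The learner knows $\mathcal D$ and $\mathcal H$. The class $\mathcal H$ is compact in $L^2(\mathcal D)$ and has at least two elements.
>
> **(A3)** The strengths $\theta_1,\theta_2,\dots$ are unobserved independent draws from a population $\nu$ on $[0,1/4]$ that is not concentrated at $0$.

Fixed lists of $K$ sources are treated after Theorem 4.1.

**Notation.** Norms and inner products of functions are in $L^2(\mathcal D)$. Put

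$$p(\tau)=\nu([\tau,1/4]),\qquad W=\max_\tau p(\tau)\tau^2.$$

An algorithm is *$\varepsilon$-accurate* if, for every $h\in\mathcal H$, it returns a classifier of error at most $\varepsilon$ with probability at least $3/4$. An *$R$-round* algorithm submits $R$ batches of requests, each chosen from the answers to earlier batches. The letters $c,C$ denote positive absolute constants.

### 3.2 Data Selection by Training and Ranking

The class enters our results only through its supervised learning curve.

**Definition 1 (Learning curve).** A *reference sample* is a draw from $P_{h,4/5}$, that is, a label with 10% noise. For a prior $\pi$ on $\mathcal H$, let $\bar h$ be the posterior mean of $h$ given $\operatorname{Poisson}(n)$ reference samples. Define

$$r_\pi(n)=\mathbb E\|h-\bar h\|^2,\qquad r(n)=\sup_\pi r_\pi(n),$$

$$q_\pi(n)=1-r_\pi(n)=\mathbb E\|\bar h\|^2,\qquad q(n)=1-r(n).$$

Then $r$ is the minimax mean squared error. It is continuous, nonincreasing and tends to zero. Let $N(\varepsilon)=\min\{n\ge1:r(n)\le\varepsilon\}$.

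The intuition behind our algorithm is as follows. A batch of $m$ samples of strength $\theta$ is worth about $m\theta^2$ reference samples. A student trained on data worth $n$ has correlation about $\sqrt{q(n)}$ with $h$. Its correlation with the weak labels of a source of strength $\tau$ is then $\tau\sqrt{q(n)}$, which takes $1/(\tau^2q(n))$ samples to detect. About $1/p(\tau)$ sources must be tried to find one that strong.

**Definition 2 (Selection recursion).** For a budget $T\ge1$, let

$$\tau_T(n)=\max\{\tau:\ Tp(\tau)\tau^2q(n)\ge1\},$$

with $\tau_T(n)=0$ if the set is empty. Put

$$n_1(T)=\max\{1,TW\},\qquad \Phi_T(n)=\max\{n_1(T),\,T\tau_T(n)^2\},\qquad n_{j+1}(T)=\Phi_T(n_j(T)).$$

The map $\Phi_T$ is nondecreasing. Its least fixed point is $n_\infty(T)=\min\{n\ge1:\Phi_T(n)\le n\}$.

Algorithm 1 follows this recursion without knowing $\nu$, by searching at every scale in each round.

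> **Algorithm 1: Train-and-Rank Data Selection**
>
> **Input:** integers $T\ge2$ and $R\ge1$, and $\delta\in(0,1/2)$. Let $\ell=\lceil\log(4RT/\delta)\rceil$, and let $A$ be a large absolute integer constant.
>
> **For** $j=1,\dots,R$:
>
> 1. **Choose candidates.** For each $i=0,\dots,\lceil\log_2T\rceil$, take $2^i\ell$ new sources, each with batch size $\lceil A\ell T/2^i\rceil$. If $j>1$, add the previous winner with batch size $A\ell T$.
> 2. **Sample.** From each candidate $k$, draw a training batch and a validation batch, both of its batch size $m_k$.
> 3. **Train.** Turn each training batch into a list of students. Let $G$ be the union of the lists.
> 4. **Rank.** Let $w_k=\frac1{20}\sqrt{A\ell/m_k}$. The winner is the candidate maximizing
> $$\max_{g\in G,\ g\ne0}\widehat{\mathbb E}_k\big[\hat y\,g(x)/\|g\|\big]-w_k,$$
> where $\widehat{\mathbb E}_k$ is a median-of-means estimate on its validation batch.
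>
> **Return** a classifier in $\mathcal H$, selected using the last $G$.

Appendix C specifies the lists and the final selection.

## 4 Theoretical Analysis

We state the optimal budget first and then the value of each round. Assumptions (A1)–(A3) apply throughout, and no constant depends on $\mathcal H$, $\mathcal D$ or $\nu$. The proofs are in Appendix D.

### 4.1 The Optimal Budget

**Definition 3 (Bottleneck cost).** Let $\sigma(n)=\min\{n,1/q(n)\}$ and

$$b(n)=\inf_{\tau>0:\ p(\tau)>0}\frac1{\tau^2}\left(n+\frac{\sigma(n)}{p(\tau)}\right),\qquad B(N)=\sup_{1\le n<N}b(n),$$

with $B(1)=0$.

**Theorem 4.1.** *Let $0<\varepsilon\le1/20$.*

*(a) Let $T\ge2$ be an integer with $T>B(N(\varepsilon/6))$. Algorithm 1 with inputs $(2T,\lceil\log_2T\rceil+1,\delta)$ draws $O(T\log^4(T/\delta))$ samples. For every $h$, its error is at most $\varepsilon$ with probability at least $1-\delta$.*

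*(b) If an $\varepsilon$-accurate algorithm draws at most $T\ge1$ samples, then*

$$T\log^2(T/\varepsilon)\ \ge\ c\,B(N(16\varepsilon)).$$

*This holds even if the algorithm knows $\nu$ and chooses each request after seeing all earlier answers.*

The proof shows that, up to logarithmic factors in $T$, a budget of $T$ is worth $n_\infty(T)$ reference samples. The map $\Phi_T$ can have larger fixed points. At such a point, a good student would find sources good enough to train an equally good student. Part (b) says that a learner starting from nothing is nevertheless held at the first fixed point.

**Fixed lists of sources.** Suppose there are $K$ sources, with empirical strength distribution $\nu$. Part (a) holds when new sources are drawn uniformly with replacement. Part (b) holds for algorithms that must be $\varepsilon$-accurate on every list of $K$ strengths whose sorted values are at least the given ones. Appendix D.4 gives the small change in the proof.

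### 4.2 The Value of Each Round

Call $\mathcal H$ *symmetric* if a compact group of transformations of the feature space preserves $\mathcal D$ and acts transitively on $\mathcal H$. Gaussian halfspaces through the origin are an example.

**Theorem 4.2.**

*(a) For every class, Algorithm 1 with inputs $(T,R,\delta)$ uses $R$ rounds and $O(RT\log^3(RT/\delta))$ samples. For every $h$, with probability at least $1-\delta$, its output satisfies*

$$\operatorname{err}(\hat f)\le6\,r(n_R(T)).$$

*(b) Let $\mathcal H$ be symmetric and $0<\varepsilon\le1/20$. If an $\varepsilon$-accurate $R$-round algorithm draws at most $T\ge1$ samples, then*

$$\varepsilon\ge\tfrac1{16}\,r(n_R(LT)),\qquad L=CR^4\log^2(T/\varepsilon).$$

For symmetric classes, one round of data collection therefore buys one step of the recursion, up to the stated factors.

## 5 Case Studies

We now evaluate the formula for concrete classes. Fix $\varepsilon\le1/20$ and let the dimension $d$ be large. The *optimal budget* is the smallest sample size of an $\varepsilon$-accurate algorithm. The notation $\tilde\Theta$ hides constants depending on $\varepsilon$ and factors polylogarithmic in $d$ and the budget.

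### 5.1 When Does Searching Pay?

Let $n_0=\min\{n\ge1:nq(n)\ge1\}$. Beyond this point, testing a source with a student takes less signal than training that student did.

**Corollary 5.1.** *For $N>1$,*

$$\min\{n_0,N\}/W\le B(N)\le2N/W.$$

*If a fraction $1/K\le1/N$ of the sources have strength $1/4$ and the others have strength $0$, then $B(N)\le2n_0/W$. For parities on the uniform $d$-dimensional cube, the optimal budget is $\tilde\Theta(d/W)$ for every population, and one round attains it.*

One round with $T\ge N/W$ already gives $n_1(T)\ge N$. So when $n_0\le N$, the factor by which the formula can improve on $N/W$ is at most $N/n_0$, and this is attained within a factor of two. Searching helps when a student starts to predict the pattern long before it has mastered it.

### 5.2 Linear Probes

**Setup.** Let $\mathcal D=\mathcal N(0,I_d)$ and $\mathcal H=\{x\mapsto\operatorname{sign}(u^\top x):|u|=1\}$.

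**Corollary 5.2.**

*(a) For every population, the optimal budget is*

$$\tilde\Theta\left(\sup_{1\le n\le d}\ \inf_\tau\ \frac1{\tau^2}\Big(n+\frac{\min\{n,d/n\}}{p(\tau)}\Big)\right).$$

*It is attained in time polynomial in $d$ and the budget.*

*(b) Let $p(\tau)=\min\{1,(\tau_0/\tau)^\alpha\}$ on $(0,1/4]$, with $\tau_0=1/d$ and fixed $\alpha>2$. The optimal budget is $\tilde\Theta(d^{\max\{1/2,\,1-2/\alpha\}}/\tau_0^2)$.*

*(c) For $\alpha=4$ and $R\le\log d$, the optimal $R$-round budget is $\tilde\Theta(d^{R/(2R-1)}/\tau_0^2)$.*

*(d) Suppose a fraction $1/d$ of the sources have strength $1/4$ and the others have strength $d^{-1/4}$. The optimal budget is $\tilde\Theta(d^{5/4})$. If either kind of source is given strength zero, it becomes $\tilde\Theta(d^{3/2})$.*

**Results.** The exponents in (c) are $1,\ 2/3,\ 3/5,\ 4/7,\dots$, with limit $1/2$. Screening once and then committing is polynomially suboptimal, whatever detector is used. Coming within polylogarithmic factors of the optimum takes $\Omega(\log d/\log\log d)$ rounds.

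Part (d) shows that a source's value depends on the other sources available. The common sources train a student that is barely better than chance, and that student is enough to locate the rare ones.

## 6 Conclusion

When sources differ only in latent overlap density and teacher errors are random, the supervised learning curve determines the cost of data selection, up to the stated factors. Alternating training with ranking attains this cost. The low-data end of the curve matters because it controls how cheaply a student can search.

The model excludes teacher errors that the student can learn, source-dependent feature distributions, and confidence scores that reveal a point's type. The algorithm for general classes need not be computationally efficient. The lower bound for a fixed number of rounds is proved only for symmetric classes. Removing these restrictions and closing the logarithmic gaps remain open.

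# Appendix

Appendix A collects notation, Appendix B credits techniques, Appendix C completes the algorithm, and Appendix D contains the proofs.

## A Glossary

| Symbol | Meaning |
|---|---|
| $\theta_k$ | Strength of source $k$ |
| $p(\tau)$, $W$ | Tail of the population, and $\max_\tau p(\tau)\tau^2$ |
| $r(n)$, $q(n)$ | Minimax squared error from reference samples, and $1-r(n)$ |
| $\sigma(n)$ | Screening cost $\min\{n,1/q(n)\}$ |
| $\Phi_T$, $n_j(T)$, $n_\infty(T)$ | Selection map, its iterates, and its least fixed point |
| $b(n)$, $B(N)$ | Cost of passing level $n$, and its supremum below $N$ |
| $P_0$ | Null law: $x\sim\mathcal D$ with an independent fair label |
| $I$ | Signal collected by a run: the sum of $\theta_k^2$ over its requests |

## B Extended Related Work

**Comparing Noise Levels.** Quadratic dependence on label bias is classical (Angluin and Laird, 1988). Lemma D.1 compares entire learning curves. It adapts the $\chi^2$ approach to less-noisy channel comparison (Makur and Polyanskiy, 2018; Abbe and Boix-Adserà, 2020) to adaptive sampling.

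**Testing through Prediction.** Kong and Valiant (2018) showed that linear signal can be detected with order $\sqrt d$ samples, which corresponds to $n_0\asymp\sqrt d$ here. The divergence calculation in Lemma D.4 is a discrete relative of the identity of Duncan (1970). Using reverse hypercontractivity to exploit a small success probability follows Mossel et al. (2013) and Liu et al. (2018).

**Search and Learning Trajectories.** The geometric schedule of candidate sizes follows Hyperband (Li et al., 2018). Rajaraman et al. (2024) bound learning trajectories in ridge bandits, where the learner chooses query directions. Celentano et al. (2020) prove that a scalar recursion limits first-order estimation methods. Theorem 4.2 is similar in form, but restricts only the rounds of data collection.

## C Algorithm Details

**Thinning.** To *thin* a sample by $\kappa$, keep it with probability $\kappa$ and otherwise replace it by a draw from $P_0$. This turns $P_{h,\theta}$ into $P_{h,\kappa\theta}$.

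**Lists of students.** Consider a training batch of size $m$. For each $\beta\in\{1/m,2/m,\dots\}\cap(0,1/2]$, put $n_\beta=m\beta^2/8$, and skip $\beta$ if $q(n_\beta)=0$. Otherwise fix a rule $\mathcal L_\beta$ that maps $\operatorname{Poisson}(m/4)$ samples of strength $\beta$ to a $[-1,1]$-valued function $g$ with

$$\sup_h\mathbb E\|g-h\|^2\le r(n_\beta)+\tfrac12\min\{r(n_\beta),q(n_\beta)\}.\tag{1}$$

Such a rule exists. Lemma D.1(b) bounds every Bayes risk by $r(n_\beta)$, and the slack is positive by Lemma D.2. Apply the minimax theorem on a fine finite net of $\mathcal H$. The bound extends from the net because the risks of bounded rules are equicontinuous in $h$.

To run $\mathcal L_\beta$ on $m$ samples, draw the Poisson count and use that many samples, returning $0$ if the count exceeds $m$. To form the list, thin the batch by $1/2$ independently

$$M=\lceil(120Te^\ell)^7(\ell+1)\rceil$$

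times, and run every $\mathcal L_\beta$ on every thinned copy. This requires no further requests to sources.

**Final selection.** Replace each $g$ in the last $G$ by a nearest element of $\mathcal H$, obtaining a list $F$. Discard $f\in F$ if, for some $f'\in F$ and some candidate $k$,

$$\widehat{\mathbb E}_k\big[\hat y(f'(x)-f(x))/2\big]>w_k\sqrt{\mathbb P_{\mathcal D}(f\ne f')}.$$

Return any survivor, or any element of $\mathcal H$ if none survives.

**Estimation.** We use the standard median-of-means guarantee (Lugosi and Mendelson, 2019). Given $m\ge C\log(1/\eta)$ independent copies of $Z$, its error is at most $C\sqrt{\mathbb EZ^2\log(1/\eta)/m}$ with probability at least $1-\eta$.

Each round uses $\exp(O(\ell+\log A))$ estimates, every batch has size at least $A\ell/2$, and validation batches are independent of $G$ given the strengths. For large $A$, a union bound therefore shows that, with probability at least $1-e^{-\ell}$, all estimates in a round satisfy

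$$|\widehat{\mathbb E}_kZ-\mathbb E_kZ|\le w_k\sqrt{\mathbb E_kZ^2}.\tag{2}$$

## D Theory Details

### D.1 Two Facts about Learning Curves

**Lemma D.1 (Exchange rate).** *Let $h\sim\pi$.*

*(a) Suppose a procedure draws a bounded number of samples. It chooses each strength $\beta_t\in[0,1/2]$ from earlier samples and from randomness independent of $h$, and $\sum_t\beta_t^2\le s$ always. Then the posterior mean given its samples and randomness has squared risk at least $r_\pi(4s)$.*

*(b) For $0<\beta\le1/2$, the Bayes risk from $\operatorname{Poisson}(2n/\beta^2)$ samples of strength $\beta$ is at most $r_\pi(n)$.*

*Proof.* Let $\bar h$ be the prior mean. A sample $(x,\hat y)$ of strength $\beta$ changes the mean of $h(x')$ by

$$\frac{\beta\hat y\operatorname{Cov}_\pi(h(x),h(x'))}{1+\beta\hat y\bar h(x)}.$$

The label has probability $(1+\beta\hat y\bar h(x))/2$. The expected reduction in Bayes risk, which we call the *gain*, is therefore

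$$\beta^2\,\mathbb E_{x,x'}\frac{\operatorname{Cov}_\pi(h(x),h(x'))^2}{1-\beta^2\bar h(x)^2}.$$

Put $\Gamma=\mathbb E_{x,x'}\operatorname{Cov}_\pi(h(x),h(x'))^2$. For $\beta\le1/2$, the gain lies in $[\beta^2\Gamma,\frac43\beta^2\Gamma]$. For a reference sample it lies in $[0.64\Gamma,2\Gamma]$. This gives two comparisons.

1. One sample of strength $\beta$ gains no more than $\operatorname{Poisson}(4\beta^2)$ reference samples, since $0.64(1-e^{-4\beta^2})\ge\frac43\beta^2$.
2. It gains at least as much as one reference sample supplied with probability $\beta^2/2$.

Both hold for every prior. By conditioning, they remain valid in the presence of any other data that are independent of these samples given $h$.

For (b), use the second comparison to replace the samples one at a time. The resulting number of reference samples is $\operatorname{Poisson}(n)$.

For (a), fix the auxiliary randomness and pad the run with samples of strength zero. Let $\pi_t$ be the posterior after $t$ samples, and let $s_t=s-\sum_{i\le t}\beta_i^2$. Given the past, the expectation of $r_{\pi_{t+1}}(4s_{t+1})$ is the Bayes risk under $\pi_t$ from one sample of strength $\beta_{t+1}$ together with $\operatorname{Poisson}(4s_{t+1})$ reference samples. By the first comparison, this is at least $r_{\pi_t}(4s_t)$. Hence

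$$\mathbb E\,r_{\pi_{\rm end}}(0)\ge\mathbb E\,r_{\pi_{\rm end}}(4s_{\rm end})\ge r_\pi(4s).\qquad\square$$

**Lemma D.2.** *If $f,h\in\mathcal H$ disagree with probability $\Delta$, then $r(n)\ge\Delta e^{-n\Delta}$. In particular, $\Delta\le1/n$ implies $\Delta\le e\,r(n)$.*

*Proof.* Use the uniform prior on $\{f,h\}$. With probability $e^{-n\Delta}$, no sample falls in the disagreement region. The posterior then equals the prior and has risk $\Delta$. $\square$

### D.2 Proof of Theorem 4.2(a)

The learning curve controls only an expectation. When $q(n)$ is small, a near-minimax rule might be useful only rarely. We show that repeatedly thinning a single batch makes up for this.

We use Corollary 1.11 of Mossel et al. (2013). On a product probability space, let $U$ be the averaging operator that keeps each coordinate with probability $e^{-t}$ and resamples it otherwise. Then $\|U\phi\|_{p_2}\ge\|\phi\|_{p_1}$ for positive $\phi$, provided $p_2<p_1<1$ and $t\ge\log\frac{1-p_2}{1-p_1}$. Taking $e^{-t}=3/4$ and $p_1=-p_2=1/7$ gives, for $0\le\phi\le1$,

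$$\mathbb E(U\phi)^{-1/7}\le\frac1{\mathbb E\phi^{1/7}}\le\frac1{\mathbb E\phi}.\tag{3}$$

The cited statement concerns finite spaces. To obtain (3) in general, apply it to $\phi+\eta$ conditioned on products of finite partitions, refine the partitions, and let $\eta\downarrow0$.

**Lemma D.3 (A good student is on the list).** *Suppose a training batch of Algorithm 1 has size $m$ and strength $\theta$. If $1\le n\le m\theta^2/32$ and $q(n)\ge1/T$, then with probability at least $1-e^{-\ell}$ its list contains $g$ with*

$$\|g-h\|^2\le\min\{3r(n),\ 1-q(n)/4\}.\tag{4}$$

*Proof.* Take $\beta=\lceil m\theta/2\rceil/m$, so that $n_\beta\ge n$. Say that $\mathcal L_\beta$ *succeeds* if (4) holds with $n_\beta$ in place of $n$. Success implies (4).

By (1) and Markov's inequality, at strength $\beta$ the two thresholds are met with probabilities at least $1/2$ and $q(n_\beta)/4$, respectively. The smaller threshold is therefore met with probability at least $1/(4T)$. The Poisson count exceeds $m$ with probability at most $e^{-m/2}\le1/(8T)$.

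Put $\mu=P_{h,\theta/2}$. The likelihood ratio of $P_{h,\beta}^{\otimes m}$ to $\mu^{\otimes m}$ is at most $(1+2/m)^m\le e^2$. If $\phi(z)$ is the success probability on input $z$, it follows that

$$\mathbb E_{\mu^{\otimes m}}\phi\ge\frac{e^{-2}}{8T}\ge\frac1{60T}.$$

Since $P_0=\frac12\mu+\frac12P_{h,-\theta/2}$, thinning by $1/2$ is the composition of two operations:

1. Keep a sample with probability $2/3$, and otherwise draw from $P_{h,-\theta/2}$. The result has law $\mu$.
2. Keep the result with probability $3/4$, and otherwise draw from $\mu$.

Let $Z$ be the batch and $Z'$ the result of the first operation. The success probability given $Z$ is $\psi(Z)=\mathbb E[U\phi(Z')\mid Z]$. Jensen's inequality and (3) give $\mathbb E\psi^{-1/7}\le60T$. Hence $\psi\ge(120Te^\ell)^{-7}$ except with probability $e^{-\ell}/2$. On that event, all $M$ trials fail with probability at most $e^{-\ell-1}$. $\square$

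*Proof of Theorem 4.2(a).* Each round has $O(\ell)$ scales, each costing $O(T\ell^2)$ samples. This gives the sample bound.

Write $n_j=n_j(T)$. If $TW<1$, then $n_R=1$, and Lemma D.2 proves the error bound for any output in $\mathcal H$. So assume $TW\ge1$.

Fix $\tau$ with $p(\tau)\ge1/T$, and take the smallest $i$ with $2^{-i}\le p(\tau)$. Except with probability $e^{-\ell}$, scale $i$ contains a candidate with

$$\theta_k\ge\tau,\qquad m_k\ge A\ell Tp(\tau)/2.\tag{5}$$

In each round we use (5) at most twice, Lemma D.3 once, and (2). The total failure probability is at most $4Re^{-\ell}\le\delta$. Outside these failures, we claim that round $j$ has a candidate with

$$m_k\theta_k^2\ge A\ell n_j/4.\tag{6}$$

Whenever $n_j=n_1$, this follows from (5) at a maximizer of $p(\tau)\tau^2$.

Now suppose (6) holds in round $j$ and $n_{j+1}>n_1$. Then $n_{j+1}=T\tau^2$, where $Tp(\tau)\tau^2q(n_j)\ge1$. In particular, $p(\tau)$ and $q(n_j)$ are at least $1/T$. Lemma D.3 supplies $g\in G$ with

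$$2\langle g,h\rangle\ge\|g\|^2+q(n_j)/4\ge\|g\|\sqrt{q(n_j)}.$$

Thus $a=\max_{g\in G\setminus\{0\}}\langle g,h\rangle/\|g\|$ is at least $\sqrt{q(n_j)}/2$.

Since $\mathbb E_k[\hat yg(x)]=\theta_k\langle g,h\rangle$, inequality (2) places the score of every candidate $k$ in $[\theta_ka-2w_k,\ \theta_ka]$. The candidate from (5) has $m_k\tau^2a^2\ge A\ell/8$, so $w_k\le\tau a/4$ and its score is at least $\tau a/2$. The winner therefore has strength at least $\tau/2$. With batch size $A\ell T$, it satisfies (6) in round $j+1$.

It remains to analyze the output. If $q(n_R)<1/T$, then $6r(n_R)>1$ and there is nothing to prove. Otherwise the last list contains $g$ with $\|g-h\|^2\le3r(n_R)$. Projection onto $\mathcal H$ at most doubles the distance to $h$, and $\|f-h\|^2=4\operatorname{err}(f)$. So the best $f^*\in F$ has error at most $3r(n_R)$.

The variable $\hat y(f'-f)/2$ has mean $\theta_k(\operatorname{err}f-\operatorname{err}f')$ and second moment $\mathbb P(f\ne f')$. By (2), $f^*$ survives, and every survivor $\hat f$ satisfies

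$$\theta_k(\operatorname{err}\hat f-\operatorname{err}f^*)\le2w_k\sqrt{\operatorname{err}\hat f+\operatorname{err}f^*}.$$

Use the candidate from (6). Either $\operatorname{err}\hat f\le2\operatorname{err}f^*\le6r(n_R)$, or

$$\operatorname{err}\hat f\le24w_k^2/\theta_k^2\le1/n_R.$$

In the latter case, Lemma D.2 finishes the proof. $\square$

### D.3 Good Sources Stay Hidden

The lower bounds limit the signal $I=\sum_t\theta_{k_t}^2$ that an algorithm collects, where $k_t$ is its $t$-th requested source.

Fix $\tau>0$, call a source *good* if $\theta_k>\tau$, and put

$$V(\tau)=\mathbb E[\theta^2\mathbf 1\{\theta>\tau\}].$$

We disguise each good source as an ordinary one. If $\theta_k\le\tau$, let $\theta_k'=\theta_k$. Otherwise draw $\theta_k'$ independently from $\nu$ conditioned on $[0,\tau]$, or put $\theta_k'=0$ if that interval has no mass. Then $\theta_k'\le\min\{\theta_k,\tau\}$, and the sequence $\theta'$ is independent of $(\theta_k\mathbf 1\{\theta_k>\tau\})_k$. In particular,

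$$\mathbb E[\theta_k^2\mathbf 1\{\theta_k>\tau\}\mid\theta']=V(\tau)\quad\text{for every }k.\tag{7}$$

Consider an algorithm with at most $T$ requests, whose choices depend only on answers received during an *initial phase*. This phase may be the entire run. Define

$$I'=\sum_{t\text{ in the initial phase}}(\theta'_{k_t})^2,\qquad I_>=\sum_{\text{all }t}\theta_{k_t}^2\mathbf 1\{\theta_{k_t}>\tau\}.$$

**Lemma D.4 (Hiding).** *Let $h\sim\pi$, let $s,S>0$, and let $J\ge0$ be an integer with $T4^{-J}\le s$. Then*

$$\mathbb P(I'\le s,\ I_>>S)\le\frac{TV(\tau)}S+\sqrt{2S\,q_\pi\big(64(J+1)s+16S\big)}.$$

*Proof.* We simulate the algorithm in two worlds, $\mathbb P$ and $\mathbb P'$.

**Samples drawn in advance.** Let $\lambda_i=2^{-i}/4$. For $0\le i<J$, prepare a pool of $\lfloor4s/\lambda_i^2\rfloor$ samples of strength $2\lambda_i$. It will serve requests with $\theta_k'\in(\lambda_i/2,\lambda_i]$. A last pool of $T$ samples of strength $2\lambda_J$ serves requests with $\theta_k'\le\lambda_J$. No pool runs out while $I'\le s$. The squared strengths of all pooled samples sum to at most $16(J+1)s$.

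**Serving a request.** For an initial-phase request to source $k$, take an unused sample from its pool and thin it to strength $2\theta_k'$. Also draw a fresh *probe*, of strength $2(\theta_k-\theta_k')$ under $\mathbb P$ and strength zero under $\mathbb P'$. Return one of the two samples, chosen by a fair coin. The answer has strength $\theta_k$ under $\mathbb P$ and $\theta_k'$ under $\mathbb P'$.

**Stopping.** Abort before serving a request that would make $I'>s$. Otherwise, stop and raise an *alarm* before serving a request that would make $I_>>S$. If the initial phase finishes, compute the remaining requests, which need no further answers, and raise an alarm if they make $I_>>S$. The probability in the lemma is at most $\mathbb P(\text{alarm})$.

**The disguised world.** Under $\mathbb P'$, the simulation is a stopped run on strengths $\theta'$. In the corresponding unstopped run, the requests are independent of $\theta$ given $\theta'$. By (7), that run has $\mathbb E'I_>\le TV(\tau)$. Hence $\mathbb P'(\text{alarm})\le TV(\tau)/S$.

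**Comparing the worlds.** Let the *record* consist of $\theta$, $\theta'$, all auxiliary randomness, the pools, and then the probes in order. It determines the alarm and does not include $h$. The part preceding the probes has the same law in both worlds.

Let $\beta_t=2(\theta_{k_t}-\theta_{k_t}')$, with $\beta_t=0$ once no more requests are served. Then $0\le\beta_t\le1/2$, and the stopping rule gives $\sum_t\beta_t^2\le4S$. Let $\bar h_t$ be the posterior mean under $\mathbb P$ given the record through probe $t$.

Given the earlier record, probe $t$ has density $1+\beta_t\hat y\bar h_{t-1}(x)$ relative to $P_0$ under $\mathbb P$. Under $\mathbb P'$, its density is $1$. The chain rule and $\mathrm{KL}\le\chi^2$ give, for the laws of the record,

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\mathbb E\sum_t\beta_t^2\|\bar h_{t-1}\|^2\le\mathbb E\sum_t\beta_t^2\|\bar h_{\rm end}\|^2\le4S\,\mathbb E\|\bar h_{\rm end}\|^2.$$

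The middle inequality holds because $\bar h_t$ is a martingale and $\beta_t$ is predictable. Lemma D.1(a), applied to the pools and probes together, gives

$$\mathbb E\|\bar h_{\rm end}\|^2\le q_\pi\big(64(J+1)s+16S\big).$$

Pinsker's inequality completes the proof. $\square$

We now connect this bound to the recursion. Let $L=\Lambda^2$ and $T'=LT$, and assume $\Lambda\ge300(1+\log T')$ with $\Lambda\ge1$. Put

$$\zeta=\frac{1+\log T'}\Lambda+\frac5{\sqrt\Lambda}.$$

For $\tau<1/4$, we have $V(\tau)=\tau^2\mathbb P(\theta>\tau)+\int_\tau^{1/4}2t\,\mathbb P(\theta>t)\,dt$, and otherwise $V(\tau)=0$. Consequently,

$$V(\tau)\le(1+\log T')\sup_{t>\tau}p(t)t^2\qquad\text{whenever }\tau^2\ge1/T'.\tag{8}$$

**Lemma D.5 (One step).** *Suppose $n_1(T')\le n\le n'$ and $\Phi_{T'}(n)\le n'$. Take $\tau=\sqrt{n'/T'}$. If the prior satisfies $q_\pi(n)\le12/\sigma(n)$, then*

$$\mathbb P\big(I'\le2n/\Lambda,\ \ I>2n'/\Lambda\big)\le\zeta.$$

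*Proof.* Every $t>\tau$ exceeds $\tau_{T'}(n)$, so $T'p(t)t^2q(n)<1$. Also $T'p(t)t^2\le T'W\le n$. Thus $p(t)t^2\le\sigma(n)/T'$ for all $t>\tau$.

Apply Lemma D.4 with

$$s=2n/\Lambda,\qquad S=\sigma(n)/\Lambda,\qquad J=\lceil\log_4T'\rceil.$$

We have $T4^{-J}\le1/L\le s$ and $64(J+1)s+16S\le n$. By (8), the first term of the bound is at most $(1+\log T')/\Lambda$. The second is at most $\sqrt{24/\Lambda}$. Finally, $I_>\le S$ implies

$$I\le T\tau^2+S\le n'/L+n/\Lambda\le2n'/\Lambda.\qquad\square$$

The *truncation* of an algorithm is told the strengths. It follows the algorithm, but stops with an arbitrary classifier before $I$ would exceed $2n/\Lambda$. Lemma D.1(a) applies to it.

**Lemma D.6 (From signal to error).** *Suppose an $\varepsilon$-accurate algorithm satisfies $\mathbb P(I>2n/\Lambda)\le1/20$ for every $h$, and $\Lambda\ge8\lceil13\log(1/\varepsilon)\rceil$. Then $r(n)\le16\varepsilon$.*

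*Proof.* For every $h$, the truncation has error at most $\varepsilon$ with probability at least $0.7$. Run $k=\lceil13\log(1/\varepsilon)\rceil$ copies with independently drawn strengths. By Hoeffding's inequality, more than half succeed, except with probability $e^{-0.08k}\le\varepsilon$.

Choose an output within disagreement $2\varepsilon$ of more than half of the outputs, if one exists. When more than half succeed, such an output exists and has error at most $3\varepsilon$. The expected squared loss is thus at most $4(3\varepsilon+\varepsilon)$ for every $h$. The total signal is at most $2kn/\Lambda\le n/4$. Lemma D.1(a) gives $r_\pi(n)\le16\varepsilon$ for every prior. $\square$

### D.4 Proof of Theorem 4.1

**The formula and the fixed point.** Fix $n\ge1$. If $T>b(n)$, some $\tau$ satisfies $T\tau^2>n$ and $Tp(\tau)\tau^2>\sigma(n)$. Then either $TW>n$ or $\tau_T(n)\ge\tau$, and in both cases $\Phi_T(n)>n$.

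Conversely, suppose $\Phi_T(n)>n$. Then $TW>n$ or $T\tau_T(n)^2>n$. Using a maximizer of $p(\tau)\tau^2$ in the first case, and $\tau_T(n)$ in the second, gives $b(n)\le2T$. Therefore

$$T>B(N)\ \Longrightarrow\ n_\infty(T)\ge N\ \Longrightarrow\ B(N)\le2T.\tag{9}$$

**Part (a).** For $1\le n<n_\infty(T)$, we have $\Phi_T(n)>n\ge1$. Doubling $T$ at least doubles both $TW$ and $T\tau_T(n)^2$, so $\Phi_{2T}(n)>2n$. The iterates are nondecreasing, which gives

$$n_j(2T)\ge\min\{2^{j-1},n_\infty(T)\}.$$

Since $n_\infty(T)\le T$, taking $R=\lceil\log_2T\rceil+1$ yields $n_R(2T)\ge n_\infty(T)\ge N(\varepsilon/6)$. Now apply Theorem 4.2(a).

**Part (b).** Take $\Lambda=C\log(T/\varepsilon)$, with $C$ large enough that $\zeta\le1/20$ and the earlier conditions on $\Lambda$ hold. Set $n=n'=n_\infty(T')$, and let the entire run be the initial phase. Then $I'\le T\tau^2=n/L$ always. Lemma D.5 gives

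$$\mathbb P(I>2n/\Lambda)\le1/20\quad\text{for every prior with }q_\pi(n)\le12/\sigma(n).\tag{10}$$

We first show that $q(n)\ge1/12$. Choose $\pi$ with $q_\pi(n)\le q(n)+\min\{1/n,0.01\}$. Since $1/\sigma(n)=\max\{1/n,q(n)\}$, this prior qualifies in (10). Under it, the truncation's output $f$ has error at most $1/20$ with probability at least $0.7$. Hence

$$\mathbb E\langle f,h\rangle\ge0.7\cdot0.9-0.3=0.33.$$

If $\bar h$ is the truncation's posterior mean, Lemma D.1(a) also gives

$$\mathbb E\langle f,h\rangle=\mathbb E\langle f,\bar h\rangle\le\sqrt{\mathbb E\|\bar h\|^2}\le\sqrt{q_\pi(n)}.$$

So $q(n)\ge0.33^2-0.01>1/12$.

It follows that $12/\sigma(n)\ge1$, so every prior qualifies in (10), including every point mass. Lemma D.6 gives $r(n)\le16\varepsilon$. Thus $n_\infty(LT)\ge N(16\varepsilon)$, and (9) yields $B(N(16\varepsilon))\le2LT$. $\square$

**Fixed lists.** The proof of (b) uses a single threshold $\tau$. Raise every strength below $\min\{\tau,1/4\}$ to that value, permute the list uniformly, and put $\theta_k'=\min\{\tau,1/4\}$ for all $k$. The new list dominates the original. Equation (7) holds, $\theta_k'\le\min\{\theta_k,\tau\}$, and $\theta_k'=\theta_k$ for sources that are not good. These are the only properties of $(\theta,\theta')$ that the proof uses.

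### D.5 Proof of Theorem 4.2(b)

Let $\pi$ be the invariant prior induced by Haar measure. Its Bayes rule is equivariant, so it has the same risk at every $h$. Hence $\pi$ is least favorable at every sample size, and $q_\pi=q$.

Take $\Lambda=CR^2\log(T/\varepsilon)$, so that $R\zeta\le1/20$ and the earlier conditions on $\Lambda$ hold. Write $n_j=n_j(T')$, and let $I_j$ be the signal collected in the first $j$ rounds.

First-round requests are independent of the strengths. By (8) at $\tau^2=1/T'$,

$$\mathbb EI_1\le T\,\mathbb E\theta^2\le T\big(1/T'+W(1+\log T')\big)\le n_1(2+\log T')/L.$$

Markov's inequality gives $\mathbb P(I_1>2n_1/\Lambda)\le\zeta$.

For $j<R$, consider the algorithm stopped after round $j+1$, with its first $j$ rounds as the initial phase. Since $I'\le I_j$, Lemma D.5 with $(n,n')=(n_j,n_{j+1})$ gives

$$\mathbb P\big(I_j\le2n_j/\Lambda,\ \ I_{j+1}>2n_{j+1}/\Lambda\big)\le\zeta.$$

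Summing, $\mathbb P(I_R>2n_R/\Lambda)\le1/20$ under $\pi$.

Finally, symmetrize the algorithm: apply one Haar-random transformation to all features, and undo it in the output. For every fixed $h$, the original algorithm then faces a target with law $\pi$. The symmetrized algorithm is still $\varepsilon$-accurate and satisfies the signal bound for every $h$. Lemma D.6 gives $r(n_R)\le16\varepsilon$. $\square$

### D.6 Proof of Corollary 5.1

Since $\sigma(n)\le n$, we have $b(n)\le2n/W$. For $n=1$, and for all $n<n_0$, we have $\sigma(n)=n$ and hence $b(n)\ge n/W$. This proves the general bounds.

Monotonicity of $q$ gives $\sigma(n)\le n_0$ for every $n$. For the two-valued population, $W=1/(16K)$ and

$$B(N)\le16(N+Kn_0)\le2n_0/W.$$

For parities, use the uniform prior on the $2^d$ orthonormal characters. A reference sample increases any posterior probability by a factor of at most $9$, and $\|\bar h\|^2$ is at most the largest posterior probability. Averaging over the Poisson count gives $q(n)\le e^{8n}2^{-d}$. Thus $n_0$ and $N(16\varepsilon)$ are $\Omega(d)$. Empirical risk minimization and a union bound give $N(\varepsilon/6)=O(d+\log(1/\varepsilon))$. Apply Theorem 4.1(b), and Theorem 4.2(a) with $R=1$. $\square$

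### D.7 Proof of Corollary 5.2

**The learning curve.** We show that, for $n\ge1$,

$$\frac n{4(n+d)}\le q(n)\le\frac{16n}d,\qquad r(n)\le7\sqrt{d/n}.\tag{11}$$

Let $v=\sum_i\hat y_ix_i$ over the reference samples, and let $\kappa=\sqrt{2/\pi}$. Then $\mathbb Ev=0.8\kappa nu$ and $\mathbb E|v-\mathbb Ev|^2=nd$. For $g(x)=\lambda v^\top x$,

$$1-\mathbb E\|g-h\|^2=1.6\lambda\kappa^2n-\lambda^2(nd+0.64\kappa^2n^2).$$

Optimizing $\lambda$ gives the lower bound on $q$. The classifier $\operatorname{sign}(v^\top x)$ has error $\angle(v,u)/\pi\le|v-\mathbb Ev|/|\mathbb Ev|$, which gives the bound on $r$.

For the upper bound on $q$, take $u$ uniform on the sphere. The mutual information between $u$ and the data is at most $n$. For any fixed unit vector $w$, comparison with Gaussian moments gives $\mathbb E\exp(d(u^\top w)^2/4)\le\sqrt2$. The variational formula for KL divergence therefore gives

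$$\mathbb E(u^\top w)^2\le4(n+1)/d$$

for every unit vector $w$ computed from the data and independent randomness.

Let $u'$ be an independent posterior draw and $\bar u$ the posterior mean. Taking $w=u'$ bounds $\mathbb E(u^\top u')^2$. Taking $w$ parallel to $\bar u$ gives the same bound for $\mathbb E|\bar u|^2=\mathbb Eu^\top u'$. Since $\frac2\pi\arcsin z\le\frac2\pi z+z^2$,

$$q(n)\le\mathbb E\,\tfrac2\pi\arcsin(u^\top u')\le8(n+1)/d\le16n/d.$$

**Part (a).** By (11), both $N(16\varepsilon)$ and $N(\varepsilon/6)$ are $\Theta(d)$, and $\sigma(n)\asymp\min\{n,d/n\}$ on $[1,d]$. Also $b(\lambda n)\le\lambda b(n)$ for $\lambda\ge1$, so $B(\lambda N)\le\lambda B(N)$ for $N>1$. Theorem 4.1 gives the formula.

For polynomial running time, replace each batch's list by the single function $x\mapsto v^\top x$, where $v=\sum_i\hat y_ix_i$. Consider a candidate satisfying (6). The sum $u^\top v$ has sub-Gaussian terms with mean $\kappa\theta_k$, and the orthogonal part $v_\perp$ is $\mathcal N(0,m_kI_{d-1})$. For large $A$, with probability at least $1-e^{-\ell}$,

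$$u^\top v\ge m_k\theta_k/2,\qquad |v_\perp|^2\le Cm_k(d+\ell),$$

and consequently $\tan^2\angle(v,u)\le d/(16n_j)$. By (11), $\cos^2\angle(v,u)\ge q(n_j)/2$, which suffices for the ranking argument in Appendix D.2.

The projection of this student onto $\mathcal H$ is $\operatorname{sign}(v^\top x)$. The final selection has error at most $\max\{2\operatorname{err}f^*,1/n_R\}\le\sqrt{d/n_R}$. It therefore suffices to reach $n_R\ge d/\varepsilon^2$. Every step now takes polynomial time.

**Part (b).** Here $W=\tau_0^2$, so $b(n)\asymp n/\tau_0^2$ for $n\le\sqrt d$. For $\sqrt d\le n\le d$, put $z=(\tau/\tau_0)^2$. Values $z<1$ never help, so

$$\tau_0^2b(n)\asymp\inf_{1\le z\le d^2/16}\Big(\frac nz+\frac dn\,z^{\alpha/2-1}\Big)\asymp d^{2/\alpha}n^{1-4/\alpha}.$$

Indeed, the decreasing and increasing terms cross at $z=(n^2/d)^{2/\alpha}\in[1,d]$. The supremum over $n$ is attained at an endpoint, giving $d^{1/2}$ or $d^{1-2/\alpha}$.

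**Part (c).** By (11), replacing $q(n)$ with $\min\{1,n/d\}$ changes the recursion by no more than a constant rescaling of $T$. Put $t=T\tau_0^2$. If $t<1$, the iterates stay at $1$. Otherwise, until they reach $d$, they satisfy

$$n_1=t,\qquad n_{j+1}=\max\{t,\ t^2n_j/d\}.$$

Thus $n_R=t\max\{1,t^2/d\}^{R-1}$ in this range, and $n_R\ge d$ exactly when $t\ge d^{R/(2R-1)}$. Constant factors in the target $d$ cost only constant factors in $T$, because $n_R(\lambda T)\ge\lambda n_R(T)$ whenever $\lambda\ge1$ and $TW\ge1$. The class is symmetric under rotations, so both parts of Theorem 4.2 apply.

**Part (d).** For $1\le n\le d$, the common sources give a cost of order $n\sqrt d$, and the rare sources give a cost of order $d\min\{n,d/n\}$. Each expression has supremum of order $d^{3/2}$. Their pointwise minimum is largest at $n=d^{3/4}$, where it equals $d^{5/4}$. $\square$
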